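# Minimax limits for functional calibration with unlabelled spectra: one scan versus two

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded scalar $Y$ is to be predicted from a curve $X=r(Y)+e$, where $e$ is Gaussian, using $n$ labelled and $N$ unlabelled specimens. We determine the minimax excess risk for all $N$, up to a factor $n^{\varepsilon}$. The noise eigenvalues are assumed to satisfy a polynomial upper bound, and $r$ a source condition of order $\beta>1/2$. Unlabelled curves can improve the rate from $n^{-2\beta/(2\beta+1)}$ to $n^{-(2\beta+1)/(2\beta+2)}$, and no further. If the noise covariance is unknown and each specimen is scanned once, no polynomial $N$ improves the exponent, and the full gain requires $\log N\ge n^{1/(2\beta+2)-o(1)}$. If each unlabelled specimen is scanned twice, or if the covariance is known, polynomially many specimens give the full gain.

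*Key words and phrases:* Calibration, Functional data, Gaussian mixture, Minimax lower bound, Replicated measurements, Semi-supervised learning.

## 1. Introduction

In spectroscopy, a concentration $Y$ is predicted from a spectrum $X$ that it generates. Hernández, Biscay, Villa-Vialaneix and Talavera (2015) describe this mechanism by the model $X=r(Y)+e$, with an unknown mean $r$ and a Gaussian noise of unknown covariance $\Gamma$. Their Density-Based Inverse Calibration (DBIC) estimates $r$ by smoothing, estimates $\Gamma$ from the residuals, and applies Bayes' formula. They prove that it is consistent for $E(Y|X=x)$, without giving a rate.

Every step of DBIC uses labelled specimens. Yet a label requires a chemical assay, while a spectrum alone is cheap. Moreover, the law of $X$ is a Gaussian mixture built from the same $r$ and $\Gamma$ as the optimal predictor. We ask how far calibration in this model can be improved by recording more spectra.

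Unlabelled spectra have been used in principal component and partial least squares calibration (Gujral et al., 2011), in neural network calibration (Wohlers et al., 2026), and in functional classification (Tan et al., 2026). Schölkopf et al. (2012) argue that unlabelled data can help when a cause is predicted from its effect, as it is here. Göpfert et al. (2019) discuss in general when such data change a learning rate.

The closest minimax result known to us is that of Ţifrea et al. (2023). For a symmetric mixture of two Gaussians with identity covariance, they show that the semi-supervised rate is the better of the supervised and unsupervised rates. For curves with known Wiener noise, polynomial rates were obtained by Gadat et al. (2020) in supervised classification with two mean curves, and by Delaigle and Meister (2021) in mixture density estimation. These results do not cover a continuum of mean curves together with an unknown covariance.

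We give lower and upper bounds, jointly in the two sample sizes, that match up to $n^\varepsilon$ under Assumptions (H1)–(H3) below. Without unlabelled data the exponent is the familiar $2\beta/(2\beta+1)$. Our subject is its dependence on $N$. Unlimited unlabelled data replace $\beta$ by $\beta+1/2$. The cost of this gain is exponential with one scan per specimen and polynomial with two. The reason is that a nearly Gaussian part of the signal can be absorbed into the unknown $\Gamma$, whereas a second scan shares the signal and not the noise.

Section 2 states the bounds and describes the estimator. Section 3 illustrates the resulting exponents, and Section 4 concludes. All proofs are in the Appendix (Section 5).

## 2. Calibration with unlabelled spectra

### Presentation of the problem

Let $\mathcal X=L_2([0,1])$ and
$$X=r(Y)+e,\qquad \gamma(x)=E(Y|X=x).\tag{2.1}$$
Fix $\alpha>1$, $\beta>1/2$ and $R>0$, and put $s=\beta/\alpha$. Let $\mathcal P$ be the class of models (2.1) that satisfy the following assumptions.

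(H1) $|Y|\le1$, and $e$ is a centred Gaussian element of $\mathcal X$, independent of $Y$, with injective covariance $\Gamma=\sum_j\lambda_j\varphi_j\otimes\varphi_j$.

(H2) The eigenvalues, in nonincreasing order, satisfy $\lambda_j\le j^{-\alpha}$.

(H3) The map $r$ is measurable and $\sup_y\sum_j r_j(y)^2/\lambda_j^{1+2s}\le R^2$, where $r_j(y)=\langle r(y),\varphi_j\rangle$.

These assumptions give $\sum_jj^{2\beta}r_j(y)^2/\lambda_j\le R^2$. Thus $\beta$ quantifies the Cameron–Martin condition on which DBIC rests. Since $\beta>1/2$, the sums $\sum_j|r_j(y)|/\sqrt{\lambda_j}$ are bounded, which is a version of Assumption (A8) of Hernández et al. (2015).

We observe $n$ independent copies of $(X,Y)$, and $N$ further independent specimens whose values of $Y$ are not recorded. The minimax excess risk is
$$\inf_{\hat\gamma}\sup_{\mathcal P}E\int(\hat\gamma-\gamma)^2\,dP_X .$$
We study it in three experiments.

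- $\mathcal R_1(n,N)$: each unlabelled specimen gives one scan $r(Y)+e$.
- $\mathcal R_2(n,N)$: each gives two scans $r(Y)+e$ and $r(Y)+e'$, where $e'$ is an independent copy of $e$.
- $\mathcal R_\Gamma(n,N)$: each gives one scan, and the estimator may use $\Gamma$.

Put $\nu=\log(n+N)/\log n$ and
$$\psi_1=n^{-\frac{2\beta+1}{2\beta+2}}+n^{-\frac{2\beta}{2\beta+1}}\,\nu^{-\frac1{2\beta+1}},\qquad
\psi_2=n^{-\frac{2\beta+1}{2\beta+2}}+\min\Big\{n^{-\frac{2\beta}{2\beta+1}},\,N^{-\frac{2\beta}{4\beta+1}}\Big\}.$$
Throughout, $n$ is sufficiently large. Neither this threshold nor the positive constants $c,C$ depend on $N$ or on the model in $\mathcal P$. We write $u\lesssim v$ if $u\le C_\varepsilon n^\varepsilon v$ for every $\varepsilon>0$.

### Lower bounds

There are three obstructions.

- The first is specific to one scan with unknown covariance. The signal can be hidden in the noise.

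**Proposition 1.** *If $\nu\le n^{1/(2\beta+2)}$, then $\mathcal R_1\ge c\,n^{-2\beta/(2\beta+1)}\nu^{-1/(2\beta+1)}$.*

The confounding of a Gaussian signal with Gaussian noise goes back to Reiersøl (1950). It also underlies the logarithmic rates for the noise variance in deconvolution (Matias, 2002). Our construction matches moments along a hidden direction, as in Diakonikolas et al. (2017).

- The second is that a weak signal is hard to locate even when $\Gamma$ is known. This is the trade-off of Ţifrea et al. (2023), with a continuous label.

**Proposition 2.** *All three risks are at least $c\min\{n^{-2\beta/(2\beta+1)},N^{-2\beta/(4\beta+1)}\}$.*

- The third remains when both $\Gamma$ and the law of $r(Y)$ are known. One must still learn which concentrations go with which mean curves.

**Proposition 3.** *For every $N$, all three risks are at least $c\,n^{-(2\beta+1)/(2\beta+2)}$.*

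When $\nu>n^{1/(2\beta+2)}$, the first term of $\psi_1$ is the larger one. The propositions and their constructions therefore give our first theorem.

**Theorem 1.** *Under (H1)–(H3), for all $N\ge0$,*
$$\mathcal R_1\ge c\,\psi_1,\qquad \min(\mathcal R_2,\mathcal R_\Gamma)\ge c\,\psi_2.$$
*These bounds already hold for the models in which $Y$ is uniform on $[-1,1]$, the eigenvalues of $\Gamma$ are distinct, and $r$ is $\mathcal C^\infty$ with values in the span of finitely many eigenfunctions.*

Each of these models satisfies the distributional assumptions (A1), (A3) and (A5)–(A9) of Hernández et al. (2015). In general, the bounds on the derivatives of $r$ depend on $n$ and $N$. The bound on the $k$th derivative is uniform if $N$ is polynomial in $n$ and $\beta+\alpha/2\ge3k$.

For polynomial $N$, Proposition 1 also holds with linear $r$, as in the Lambert–Beer law. In that version $Y$ has a smooth positive density on $[-1,1]$, and $c$ depends on the degree of the polynomial.

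### Presentation of the method

Like DBIC, our estimator is a ratio that imitates Bayes' formula. The unlabelled data select a space in which its numerator and denominator are fitted.

Fix $b\in(1/2,\beta)$ and tuning parameters $p\in[\log n,n]$ and $d\in[1,n]$. Put $L=\lceil\log n/\sqrt{\log\log n}\rceil$. The following steps use disjoint parts of the data.

1. From $n_1$ spectra, compute $\hat\Xi=n_1^{-1}\sum_i X_i\otimes X_i$. Keep its $m$ eigenpairs $(\hat\lambda_j,\hat\varphi_j)$ with $\hat\lambda_j>p^{-\alpha}$, in decreasing order. Replace every other spectrum by its scores
$$U=(\hat\lambda_j^{-1/2}\langle X,\hat\varphi_j\rangle)_{j\le m}.$$
Conditionally on this step, write $\mathcal N(\rho(y),\Sigma)$ for the law of $U$ given $Y=y$.

   For a multi-index $\kappa$, put $\varpi(\kappa)=\prod_{j\le m}(j+1)^{\kappa_j}$. Let $\mathcal V_\infty$ be the space of polynomials in $U$ of degree at most $L$. Let $\mathcal V_p\subset\mathcal V_\infty$ be spanned by those monomials for which $\varpi(\kappa)\le p$.

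2. Define two quadratic forms $\hat K,\hat J$ on a space $\mathcal V$, using averages over unlabelled specimens.

   With two scans, take $\mathcal V=\mathcal V_p$ and
$$\hat K(h)=\operatorname{ave}\,h(U_i)h(U_i'),\qquad \hat J(h)=\operatorname{ave}\,h\big((U_i-U_i')/\sqrt2\big)^2 .$$

   With one scan and known $\Gamma$, take $\mathcal V=\mathcal V_p$ and $\tilde\Sigma=\Sigma$. With one scan and unknown $\Gamma$, take $\mathcal V=\mathcal V_\infty$ and compute $\tilde\Sigma$ from a separate subsample by Proposition 5 below. In both cases, simulate independent $\xi_i\sim\mathcal N(0,\tilde\Sigma)$ and put
$$\hat K(h)=\operatorname{ave}\,h^\sharp(U_i+\xi_i)h^\sharp(U_i-\xi_i),\qquad \hat J(h)=\int h^2\,d\mathcal N(0,\tilde\Sigma).$$
Here $h^\sharp$ is the polynomial such that $Eh^\sharp(u+\xi_i)=h(u)$ for all $u$.

   Let $d^*=\lceil d\rceil+\#\{\kappa:\varpi(\kappa)\le d\}$. Let $\mathcal W$ be spanned by the $d^*$ leading eigenvectors of $\hat K$ relative to $\hat J$, with $\mathcal W=\mathcal V$ if $\dim\mathcal V\le d^*$.

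3. Let $[h_1/h_0]$ denote the ratio clipped to $[-1,1]$ where $h_0>0$, and zero elsewhere. On half of the labelled sample, minimize the mean squared error, to within $1/n$, over $\{[h_1/h_0]:h_0,h_1\in\mathcal W\}$. The result is $\hat\gamma$.

If $\tilde\Sigma$ or $\hat J$ is undefined or not positive definite, set $\hat\gamma=0$. Averaging $\hat\gamma$ over the simulated noise removes the randomization without increasing the risk.

Selecting features from two conditionally independent views is an established idea; see Kakade and Foster (2007), HaoChen et al. (2021) and Zhai et al. (2024). Making two views by adding and subtracting Gaussian noise is known as data fission (Leiner et al., 2025). The Hermite expansion of a functional mixture density is used by Delaigle and Meister (2021).

### Upper bounds

Put $A=\operatorname{diag}((j+1)^{2b})_{j\le m}$ and $|v|_A^2=v^\top Av$. Write $\Sigma=TT^\top$ with $T$ lower triangular.

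- The first step preserves the regularity of the signal. No gaps between eigenvalues are needed.

**Proposition 4.** *If $n_1\ge p^{2\beta+1}/4$, the following hold with probability at least $1-1/n$.*

*(i) $m\le Cp$ and $cI\le\Sigma\le2I$.*

*(ii) $\sup_y|\rho(y)|_A\le C$, and $|T^{-1}v|_A\le C|v|_A$ for all $v\in\mathbb R^m$.*

*(iii) $E\{\gamma(X)-E(Y|U)\}^2\lesssim p^{-2\beta}+1/n$, where the expectation is over a new observation.*

The next two statements are conditional on this event.

- Single scans bracket $\Sigma$ to a relative accuracy of order $\log n/\log N$. The method uses Hermite moments, in the spirit of Lindsay (1989).

**Proposition 5.** *There is $C_1\ge1$ with the following property. For every integer $1\le\ell\le n$, from $n^{C_1\ell}$ or more single scans one can compute $\tilde\Sigma$ such that, with probability at least $1-1/n$,*
$$0\le\Sigma-\tilde\Sigma\le(C/\ell)A^{-1}.$$

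- Suppose now that
$$0\le\Sigma-\tilde\Sigma\le\delta A^{-1},\qquad 0\le\delta\le L^{-2}.\tag{2.2}$$
Split the noise in $U$ into $\zeta\sim\mathcal N(0,\Sigma-\tilde\Sigma)$ and an independent $\mathcal N(0,\tilde\Sigma)$ vector. The forms in Step 2 are then unbiased for
$$K(h)=E\big[E\{h(U)|Y,\zeta\}^2\big],\qquad \|h\|_*^2=\int h^2\,d\mathcal N(0,\tilde\Sigma).$$
With two scans we take $\tilde\Sigma=\Sigma$ in these definitions.

**Proposition 6.** *Under (2.2), there is a subspace of $\mathcal V_\infty$ of codimension at most $d^*$ on which*
$$K(h)\lesssim(d^{-2b-1}+\delta d^{-2b})\|h\|_*^2.$$

The extra factor $d^{-1}$ in the first term is the gain from unlabelled data. The second term is the cost of treating part of the noise as signal.

**Theorem 2.** *Under (H1)–(H3), for every $\varepsilon>0$ and all $N\ge0$,*
$$\mathcal R_1\le C_\varepsilon n^\varepsilon\psi_1,\qquad \max(\mathcal R_2,\mathcal R_\Gamma)\le C_\varepsilon n^\varepsilon\psi_2 .$$

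## 3. An illustration

Call $\lim(-\log\mathcal R/\log n)$ the exponent of a risk. Theorems 1 and 2 determine it exactly. For $N=\lceil n^a\rceil$, the exponent of $\mathcal R_1$ is $2\beta/(2\beta+1)$ for every $a>0$. The exponent of $\mathcal R_2$ and $\mathcal R_\Gamma$ is
$$\min\Big\{\frac{2\beta+1}{2\beta+2},\ \max\Big(\frac{2\beta}{2\beta+1},\frac{2\beta a}{4\beta+1}\Big)\Big\}.$$
For $N=\lceil\exp(n^a)\rceil$, the exponent of $\mathcal R_1$ is
$$\min\Big\{\frac{2\beta+1}{2\beta+2},\ \frac{2\beta+a}{2\beta+1}\Big\}.$$

| Unlabelled specimens | One scan, $\Gamma$ unknown | Two scans, or $\Gamma$ known |
|---|---|---|
| $0$ | $2/3$ | $2/3$ |
| $n^{5/3}$ | $2/3$ | $2/3$ |
| $n^{7/4}$ | $2/3$ | $7/10$ |
| $n^{15/8}$ | $2/3$ | $3/4$ |
| $\exp(n^{1/10})$ | $7/10$ | $3/4$ |
| $\exp(n^{1/4})$ | $3/4$ | $3/4$ |

Table 3.1: Minimax exponents for $\beta=1$.

## 4. Conclusion

Under (H1)–(H3), unlabelled spectra are worth at most one half of an order of regularity in the Gaussian calibration model, and this gain is attainable up to $n^\varepsilon$. A second scan gives the same exponents as knowledge of the noise covariance. Without either, any improvement of the exponent requires $\log N$ to grow like a power of $n$.

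These are worst-case statements, and single scans may well help for a particular model. We have not determined the factors of order $n^{o(1)}$. The estimator uses $(\alpha,\beta,R)$, and we do not claim that it can be computed efficiently.

## 5. Appendix

Let $\Phi$ be the standard Gaussian law on a Euclidean space, $\|\cdot\|_q$ its $L_q$ norm, and $H_\kappa$ the orthonormal Hermite polynomials. Put
$$\mathcal E_w(z)=e^{\langle w,z\rangle-|w|^2/2}=\sum_\kappa\frac{w^\kappa}{\sqrt{\kappa!}}H_\kappa(z),\qquad\text{so that}\quad \int\mathcal E_w\mathcal E_{w'}\,d\Phi=e^{\langle w,w'\rangle}.$$
We use two forms of Gaussian hypercontractivity (Janson, 1997, Chapter 5). For a polynomial $h$ of degree at most $\ell$ and $q\ge2$,
$$\|h\|_q\le(q-1)^{\ell/2}\|h\|_2,\qquad\text{and}\qquad \Big\|\sum_i c_i\mathcal E_{w_i}\Big\|_4\le\Big\|\sum_i c_i\mathcal E_{\sqrt3w_i}\Big\|_2.\tag{5.1}$$
The squared Hellinger distance $\mathsf H^2=\int(\sqrt f-\sqrt{f'})^2$ is at most $\int(f-f')^2/f$ and is subadditive over products. Total variation is at most $\mathsf H$.

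### A reduction common to Propositions 1–3

Fix an orthonormal basis $(v_j)$ of $\mathcal X$, and let $\Gamma_0=\sum_j j^{-\alpha}v_j\otimes v_j$. In the lower bounds, $m$ is an integer to be chosen and
$$Z=Z(X)=\big((m+j)^{\alpha/2}\langle X,v_{m+j}\rangle\big)_{j\le m}.$$
The other coordinates of $X$ are independent of $(Z,Y)$ and have their $\mathcal N(0,\Gamma_0)$ law. We specify a model by
$$Z\,|\,Y\sim\mathcal N(\theta(Y),\Sigma),\qquad I/2\le\Sigma\le I,$$
with $Y$ uniform on $[-1,1]$.

Then $\Gamma\le\Gamma_0$, which gives (H2). The span of $v_{m+1},\dots,v_{2m}$ is invariant under $\Gamma$, and $\Gamma\ge(2m)^{-\alpha}/2$ there. Also $\|r(y)\|\le m^{-\alpha/2}|\theta(y)|$. Hence (H3) holds whenever
$$\sup_y|\theta(y)|\le c_0m^{-\beta},\qquad c_0=R\,2^{-(1+\alpha)(s+1/2)}.\tag{5.2}$$
Let $\chi^2$ be the chi-square divergence of the law of $Z$ from $\Phi$. Two sign vectors are *neighbours* if they differ in one coordinate.

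**Lemma 1.** *Let $\mu>0$. For each $\omega\in\{-1,1\}^m$, let $\pi_\omega$ be a prior on finitely many of these models in $\mathcal P$, each satisfying*
$$EZZ^\top\le2I,\qquad \chi+|E(YZ)-\mu\omega|\le\mu\sqrt m/4.$$
*Suppose that the laws of the data under neighbouring priors are within $1/2$ in total variation. Then every estimator has maximal risk at least $m\mu^2/32$.*

*Proof.* We may assume $|\hat\gamma|\le1$. Put $\hat z=\int\hat\gamma Z\,d\mathcal N(0,\Gamma_0)$. Since $E(YZ)=\int\gamma Z\,dP_X$, the Cauchy–Schwarz inequality in each direction gives
$$|\hat z-E(YZ)|\le\chi+\sqrt2\,\|\hat\gamma-\gamma\|_{L_2(P_X)}.$$
Draw $\omega$ uniformly and the model from $\pi_\omega$. As in Assouad's lemma, the sign of $\hat z_j$ differs from $\omega_j$ with probability at least $1/4$. Thus $E|\hat z-\mu\omega|^2\ge m\mu^2/4$. Minkowski's inequality now gives $2E\|\hat\gamma-\gamma\|^2_{L_2(P_X)}\ge m\mu^2/16$. □

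### Proof of Proposition 1

**Lemma 2.** *For every integer $\ell\ge2$ there is a $\mathcal C^\infty$ function $g$ on $[-1,1]$ such that $|g|\le6\sqrt\ell$ and $E\{Yg(Y)\}\ge1/6$. The variable $g(Y)$ has the first $\ell$ moments of $\Phi$, and a density at most $3/2$ with respect to $\Phi$.*

*Proof.* Let $t=6\sqrt\ell$. On the polynomials of degree at most $\ell$, with the $L_2(\Phi)$ inner product, define $O$ by
$$\langle Oh,h'\rangle=\int_{|z|>t}hh'\,d\Phi.$$
By (5.1), $\|O\|\le\sqrt2\,3^\ell e^{-t^2/4}\le1/2$. The even polynomial $q=(I-O)^{-1}1$ therefore satisfies $\|q-1\|_2\le2\|O\|$, and
$$\int_{-t}^tqh\,d\Phi=\int h\,d\Phi\qquad\text{whenever }\deg h\le\ell .$$
Mehler's formula gives $\sum_i3^{-i}H_i(z)^2=\sqrt{9/8}\,e^{z^2/4}$. Hence
$$\sup_{[-t,t]}|q-1|\le2\|O\|\,(2\cdot3^\ell e^{t^2/4})^{1/2}\le4\cdot3^{3\ell/2}e^{-t^2/8}\le1/2.$$
So $q1_{[-t,t]}\,d\Phi$ is a probability law with the required moments. Its Lebesgue density on $[-t,t]$ is smooth, positive and at most one.

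Let $g(y)$ be its quantile of order $(1+y)/2$. Then $g$ is smooth and odd, and $g'\ge1/2$. Thus $E\{Yg(Y)\}\ge EY^2/2=1/6$. □

*Proof of Proposition 1.* Take
$$\ell=\lceil2\nu\rceil,\qquad m=\lceil(n/\nu)^{1/(2\beta+1)}\rceil,\qquad a^2=c_1m/n,$$
where $c_1$ is a small constant. With $u_\omega=\omega/\sqrt m$, let $\pi_\omega$ be the point mass at
$$\theta(y)=a\,g(y)u_\omega,\qquad\Sigma=I-a^2u_\omega u_\omega^\top.$$
For small $c_1$, condition (5.2) holds and $a^2\le n^{-1/2}$. We have $EZZ^\top=I$, and $E(YZ)=\mu\omega$ with $\mu\sqrt m\ge a/6$.

The component of $Z$ orthogonal to $u_\omega$ is standard Gaussian and independent of $\langle u_\omega,Z\rangle$. The latter has the law of $ag(Y)+\sqrt{1-a^2}\,\xi$, with $\xi$ standard normal. Its density with respect to $\Phi$ has Hermite coefficients $a^iEH_i(g(Y))$. By Lemma 2 and Parseval's identity,
$$\chi^2=\sum_{i>\ell}a^{2i}\{EH_i(g(Y))\}^2\le2a^{2\ell+2}.$$
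In particular $\chi\le\mu\sqrt m/4$. Since $Na^{2\ell}\le Nn^{-\nu}\le1$, the whole unlabelled sample is within $\sqrt2\,a=o(1)$ in total variation of a law that does not depend on $\omega$.

For neighbours, write $u=u_\omega$ and $u'=u_{\omega'}$, so that $|u-u'|^2=4/m$. The two covariances have equal determinants. The Kullback–Leibler divergence for one labelled observation is therefore at most
$$\frac{a^2|u-u'|^2+a^4(1-\langle u,u'\rangle^2)}{2(1-a^2)}\le\frac{Ca^2}m .$$
For the labelled sample it is at most $Cc_1$. By Pinsker's inequality, Lemma 1 applies. It gives $\mathcal R_1\ge ca^2$, which is the stated bound.

To see that the eigenvalues are distinct, note that on the block, $\Gamma$ is a rank-one perturbation of $\Gamma_0$ by a vector with no zero coordinate. Its eigenvalues there strictly interlace those of $\Gamma_0$. The smallest is at least $(1-a^2)(2m)^{-\alpha}$. This exceeds $(2m+1)^{-\alpha}$, because $a^2(2m+1)\le12c_1<1$.

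If $N$ is polynomial in $n$, then $\ell$ is bounded, and so is each derivative of $g$. In that case, using $g(Y)/(6\sqrt\ell)$ as the label makes $r$ linear and changes $\mu$ only by a bounded factor. This proves the remarks on Proposition 1 made after Theorem 1. □

### Proof of Proposition 2

Here and in the next proof, $\Sigma=I$. It suffices to treat two scans with $\Gamma=\Gamma_0$ known.

Take $m=\lceil\max\{n^{1/(2\beta+1)},N^{1/(4\beta+1)}\}\rceil$ and $a=c_1m^{-\beta}$. Let $\pi_\omega$ be the point mass at $\theta(y)=ayu_\omega$. Then $EZZ^\top\le2I$ and $E(YZ)=au_\omega/3$. If $Y'$ is an independent copy of $Y$, then
$$\chi^2=E\cosh(a^2YY')-1\le a^4.$$
The Kullback–Leibler divergence between neighbouring labelled samples is at most $na^2/m\le c_1^2$.

For a pair of scans, $(Z+Z')/\sqrt2$ is sufficient. Its density is $F_\omega=E\mathcal E_{\sqrt2aYu_\omega}$, which is at least $e^{-a^2}$ by Jensen's inequality. For neighbours,
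$$\|F_\omega-F_{\omega'}\|_2^2=2E\big[\cosh(2a^2YY')-\cosh\{2a^2YY'(1-2/m)\}\big]\le Ca^4/m.$$
The unlabelled samples thus have $\mathsf H^2\le CNa^4/m\le Cc_1^4$. For small $c_1$, Lemma 1 gives the lower bound $ca^2$. □

### Proof of Proposition 3

Take $m=\lceil n^{1/(2\beta+2)}\rceil$ and $a=c_1m^{-\beta}$. Cut $[-1,1]$ into $2m^2$ equal intervals, called strata. Cut each stratum into $m$ equal cells, indexed by $\mathbb Z_m$.

Fix a smooth function with values in $[0,1]$, compact support in $(0,1)$ and integral $1/2$. Let $B(y)$ be its value at the relative position of $y$ in its cell. Let $(\mathbf e_l)_{l\in\mathbb Z_m}$ be the canonical basis of $\mathbb R^m$. For $y$ in cell $l$ of stratum $i$, put
$$\theta(y)=a\,B(y)\operatorname{sign}(y)\,\omega_{l+\sigma_i}\mathbf e_{l+\sigma_i}.$$
Under $\pi_\omega$, the shifts $\sigma_i$ are independent and uniform on $\mathbb Z_m$. Every resulting $r$ is smooth, with $\|r^{(k)}\|\le C_km^{3k-\beta-\alpha/2}$.

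*The marginal law.* For all $\omega$ and $\sigma$, the vector $\theta(Y)$ is distributed as $aB(Y)$ times an independent uniform element of $\{\pm\mathbf e_l\}$. The unlabelled data therefore carry no information about $(\omega,\sigma)$. Also $EZZ^\top\le 2I$ and $\chi^2\le(\cosh a^2-1)/m\le a^4/m$.

Replacing the factor $Y$ in $E\{Y\theta(Y)\}$ by the midpoint of its stratum shows that
$$|E(YZ)-\mu\omega|\le a/m^2,\qquad\mu=a/(4m).$$
Thus the moment conditions of Lemma 1 hold for large $n$.

*Neighbouring priors.* Condition on the labels, whose law is the same in all models. By Chernoff's bound, with probability at least $1-2m^2e^{-n/(6m^2)}=1-o(1)$, each stratum contains at most $n/m^2$ labels. We work on this event.

The strata are independent under the mixture. In stratum $i$, the stacked vectors $Z$ have the following densities under the two priors:
$$F=\frac1m\sum_{\sigma\in\mathbb Z_m}\mathcal E_{w_\sigma},\qquad F'=\frac1m\sum_{\sigma\in\mathbb Z_m}\mathcal E_{w'_\sigma}.$$
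All the stacked means $w_\sigma,w'_\sigma$ have the same norm $s_i$, and $s_i^2\le a^2n/m^2\le c_1^2\le1$. Means with different shifts are orthogonal. Each observation is affected by the flipped sign for exactly one shift, so $\sum_\sigma|w_\sigma-w_\sigma'|^2=4s_i^2$. By (5.1),
$$\|F-F'\|_4^2\le\frac2{m^2}\sum_\sigma\big(e^{3s_i^2}-e^{3\langle w_\sigma,w'_\sigma\rangle}\big)\le\frac{Cs_i^2}{m^2}.$$
By convexity, $\|1/F\|_2\le e^{3/2}$. Hence this stratum has $\mathsf H^2\le\|F-F'\|_4^2\|1/F\|_2\le Cs_i^2/m^2$.

Since $\sum_is_i^2\le a^2n$, the whole sample has $\mathsf H^2\le Cc_1^2$. For small $c_1$, Lemma 1 gives the lower bound $ca^2/m\ge c'n^{-(2\beta+1)/(2\beta+2)}$. □

### Proof of Proposition 4

**Lemma 3.** *Let $F$ be the density, with respect to a centred Gaussian law $P_0$, of a mixture of shifts of $P_0$ whose mean squared Cameron–Martin norm is at most $C$. Let $|G|\le F$. Then, with norms in $L_2(P_0)$,*
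$$\int([h_1/h_0]-G/F)^2F\,dP_0\lesssim\|h_1-G\|^2+\|h_0-F\|^2+1/n .$$

*Proof.* Put $\Lambda=|h_1-G|+|h_0-F|$. Considering separately $\Lambda\le F/2$ and $\Lambda>F/2$ gives $|[h_1/h_0]-G/F|\le\min(2,4\Lambda/F)$. The integral is thus at most
$$16n^\varepsilon\|\Lambda\|^2+4P_0(F<n^{-\varepsilon}).$$
By Jensen's inequality, $\log F$ is bounded below by a Gaussian variable with bounded mean and variance. The last probability is therefore at most $C_\varepsilon/n$. □

*Proof of Proposition 4.* Put $t_0=p^{-\alpha}$, $\Gamma_t=\Gamma+tI$, and
$$\Xi=E(X\otimes X)=\Gamma+E\{r(Y)\otimes r(Y)\}.$$
By (H3), $0\le\Xi-\Gamma\le R^2\Gamma^{1+2s}\le R^2\Gamma$.

*Concentration.* We use Theorem 9 of Koltchinskii and Lounici (2017). For $n_1$ copies of a centred sub-Gaussian Hilbert-space variable with covariance $S$, and $x\ge1$, it bounds the operator-norm error of the empirical covariance by
$$C\|S\|(\sqrt z+z),\qquad z=(\operatorname{tr}S/\|S\|+x)/n_1,$$
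with probability at least $1-e^{-x}$.

Apply this with $x=p$ to $\Gamma_{t_0}^{-1/2}X$ multiplied by an independent random sign. Its sub-Gaussian constant is bounded because $|\langle u,r(y)\rangle|\le R\|\Gamma^{1/2}u\|$. Its covariance has norm at most $C$ and trace at most $C\sum_j\min\{1,(p/j)^\alpha\}\le Cp$. Thus, with probability at least $1-1/n$,
$$\|\Gamma_t^{-1/2}(\hat\Xi-\Xi)\Gamma_t^{-1/2}\|\le Cp^{-\beta}\le\min(1/2,Ct^s)\qquad\text{for all }t\in[t_0,1].\tag{5.3}$$
We work on this event. It gives $\Gamma_t\le2(\hat\Xi+tI)$ and $\hat\Xi\le C\Gamma+t_0I/2$. The second inequality implies $\hat\lambda_j\le Cj^{-\alpha}$ for $j\le m$, and hence $m\le Cp$.

*A spectral cut-off bound.* Let $Q_t$ be the spectral projector of $\hat\Xi$ for $[0,t]$, and put $\Omega_q=\|\Gamma_t^qQ_t\|$. Then $\Omega_{1/2}\le2\sqrt t$. Hölder's inequality and $\Gamma_t\ge tI$ give $\Omega_q\le Ct^q$ for $|q|\le1/2$.

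Write $\Xi+tI=\Gamma_t^{1/2}(I+M)\Gamma_t^{1/2}$. We have $0\le M(I+M)^{-1}\le M\le R^2\Gamma_t^{2s}$. Therefore $(I+M)^{-1}=I-\Gamma_t^sM'\Gamma_t^s$ with $\|M'\|\le R^2$. Since $\|\Gamma_t\|\le2$, it follows that $\|\Gamma_t^a(I+M)^{-1}\Gamma_t^{-a}\|\le C$ for $0\le a\le s$. Equivalently,
$$\|\Gamma_t^{q+1}f\|\le C\|\Gamma_t^q(\Xi+tI)f\|,\qquad -1/2\le q\le s-1/2 .$$
Replacing $\Xi$ by $\hat\Xi$ and using (5.3), we obtain in this range
$$\Omega_{q+1}\le C(t\,\Omega_q+t^s\Omega_{1/2})\le C(t\,\Omega_q+t^{q+1}).$$
Starting from $q=s+1/2-\lceil s\rceil$, a finite induction gives
$$\|\Gamma^{s+1/2}Q_t\|\le Ct^{s+1/2},\qquad t\in[t_0,1].\tag{5.4}$$

*Parts (i) and (ii).* By (H3) and (5.4), $\|Q_tr(y)\|\le Ct^{s+1/2}$. Consider the retained indices with $\hat\lambda_j\in(t/2,t]$, where $t\le1$ is dyadic. They satisfy $j+1\le Ct^{-1/\alpha}$ and $\sum_j\rho_j(y)^2\le Ct^{2s}$. Their contribution to $|\rho(y)|_A^2$ is at most $Ct^{2(\beta-b)/\alpha}$, which is summable over dyadic $t$. The indices with $\hat\lambda_j>1$ are bounded and contribute at most $C$. Thus $|\rho(y)|_A\le C$.

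By (5.3) and the normalization of the scores,
$$\Sigma=I-E\rho\rho^\top-\Theta,\qquad\|\Theta\|\le Cp^{-\beta}.$$
Together with $E\rho\rho^\top\le R^2\Sigma$, this proves (i).

If $w=\Sigma^{-1}v$, then $w=v+E(\rho\rho^\top)w+\Theta w$. Consequently,
$$|w|_A\le|v|_A+C|w|+C(m+1)^bp^{-\beta}|w|\le C|v|_A.$$
Now $T^{-1}v=T^\top w$, and $T^\top$ is upper triangular with norm at most $\sqrt2$. So $\sum_{j>l}(T^\top w)_j^2\le2\sum_{j>l}w_j^2$ for every $l\ge0$. Summation by parts gives $|T^\top w|_A^2\le2|w|_A^2$, which proves (ii).

*Part (iii).* Let $\Pi$ be the orthogonal projector on $\Gamma^{1/2}\operatorname{span}(\hat\varphi_1,\dots,\hat\varphi_m)$. Take a unit vector $v$ with $\Pi v=0$. Then $f=\Gamma^{1/2}v$ lies in the range of $Q_{t_0}$, and
$$\|f\|^2=\langle v,\Gamma^{1/2}f\rangle\le2\sqrt{t_0}\|f\|.$$
By (5.4), $\|\Gamma^{s+1}v\|\le Ct_0^{s+1}$. Hölder's inequality then gives $\|\Gamma^sv\|\le Cp^{-\beta}$. By (H3), the vector $v_y=\Gamma^{-1/2}r(y)$ therefore satisfies $\|v_y-\Pi v_y\|\le Cp^{-\beta}$.

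Let $P_0=\mathcal N(0,\Gamma)$, and let $f(\cdot|y)$ be the density of $\mathcal N(r(y),\Gamma)$ with respect to $P_0$. The corresponding likelihood ratio of the scores is $E_0\{f(\cdot|y)|U\}$. By the Cameron–Martin formula, the squared $L_2(P_0)$ distance between the two is
$$e^{\|v_y\|^2}-e^{\|\Pi v_y\|^2}\le Cp^{-2\beta}.$$
Integrate both against $dP_Y(y)$ and $y\,dP_Y(y)$, and apply Lemma 3. □

### Proof of Proposition 5

For a unit vector $u$, put $S(u)=u^\top\Sigma u$ and $B(u)=C_2u^\top A^{-1}u$. By Proposition 4, we can fix $C_2\ge1$ so that $\langle u,\rho(y)\rangle^2\le B(u)$ for all $y$. Note that $B(u)\ge(m+1)^{-2b}$.

For $v\in[0,2]$, let $\hat M(u,v)$ be the average over the $N'$ available scans of
$$\sum_{i=0}^\ell\frac{(2\ell)!}{i!\,(2\ell-2i)!}\Big(-\frac v2\Big)^i\langle u,U\rangle^{2\ell-2i}.$$
This is the Hermite polynomial of degree $2\ell$ with variance parameter $v$. For $v\le S(u)$ and an independent standard normal $\xi$,
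$$E\hat M(u,v)=E\{\langle u,\rho(Y)\rangle+\sqrt{S(u)-v}\,\xi\}^{2\ell}\ge(\ell/e)^\ell\{S(u)-v\}^\ell.\tag{5.5}$$
At $v=S(u)$, this expectation is at most $B(u)^\ell$.

The empirical mean of $U^{\otimes j}$ has expected Hilbert–Schmidt error at most $(E|U|^{2j}/N')^{1/2}$. For $j\le2\ell$, this is at most $(Cm\ell)^{j/2}/\sqrt{N'}$. Hence
$$E\sup_{u,v}|\hat M-E\hat M|\le(Cm\ell)^\ell/\sqrt{N'}.$$
Recall that $m\le Cn$ and $\ell\le n$. If $C_1$ is large, Markov's inequality shows that the supremum is at most $(m+1)^{-2b\ell}$ with probability at least $1-1/n$. We work on this event.

Let $\hat v(u)$ be the smallest $v\in[0,2]$ with $\hat M(u,v)\le2B(u)^\ell$. The value $S(u)$ satisfies this inequality, so $\hat v(u)\le S(u)$. By (5.5), $(\ell/e)^\ell\{S(u)-\hat v(u)\}^\ell\le3B(u)^\ell$. Thus
$$\hat v(u)\le u^\top\Sigma u\le\hat v(u)+9B(u)/\ell.$$
Let $\hat\Sigma$ be the symmetric matrix of least Frobenius norm that satisfies these inequalities on a countable dense set of unit vectors. It exists because $\Sigma$ satisfies them. Then $\pm(\hat\Sigma-\Sigma)\le9C_2A^{-1}/\ell$. The matrix $\tilde\Sigma=\hat\Sigma-9C_2A^{-1}/\ell$ has the required property. □

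### Proof of Proposition 6

We first record some moment bounds. Put $\vartheta=\tilde\Sigma^{-1/2}\{\rho(Y)+\zeta\}$. This is a bounded vector plus a Gaussian vector. By (2.2) and $b>1/2$, the covariance of the Gaussian part has trace at most $C\delta\operatorname{tr}A^{-1}\le CL^{-2}$. Therefore
$$Ee^{\tau|\vartheta|^2}\le2e^{C\tau},\qquad0\le\tau\le L.\tag{5.6}$$
The same holds with $\rho(Y)$ omitted.

Since $\|E\mathcal E_\vartheta\|_2^2\le Ee^{|\vartheta|^2}$, the law of $U$ and the law $\mathcal N(0,\Sigma)$ have densities bounded in $L_2$ with respect to $\mathcal N(0,\tilde\Sigma)$. So do the laws of $U\pm\xi_i$ with respect to $\mathcal N(0,2\tilde\Sigma)$. For $h\in\mathcal V_\infty$, the Hermite expansion gives $\int(h^\sharp)^2d\mathcal N(0,2\tilde\Sigma)\le2^L\|h\|_*^2$. As $C^L\lesssim1$, the Cauchy–Schwarz inequality and (5.1) yield
$$\{Eh(U)^8\}^{1/8}+\{Eh^\sharp(U\pm\xi_i)^8\}^{1/8}+\|h\|_{L_8(\mathcal N(0,\Sigma))}\lesssim\|h\|_*.\tag{5.7}$$

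Now put $Z=T^{-1}U$ and $\theta=T^{-1}\rho(Y)$. By Proposition 4(ii), the covariance $\Delta$ of $T^{-1}\zeta$ satisfies $\Delta\le C\delta A^{-1}$, and
$$\sum_\kappa\varpi(\kappa)^{2b}\frac{\theta^{2\kappa}}{\kappa!}=e^{|\theta|_A^2}\le C.\tag{5.8}$$
Write $h=\sum_\kappa h_\kappa H_\kappa(Z)$, $|h|^2=\sum_\kappa h_\kappa^2$ and $P_h(v)=\sum_\kappa h_\kappa v^\kappa/\sqrt{\kappa!}$. Then $E(h|Y)=P_h(\theta)$.

Given $Y$, expand $h$ in Wick powers of the noise $Z-\theta$. The coefficient of order $l$ is $\nabla^lP_h(\theta)/l!$. Conditioning on $\zeta$ replaces these Wick powers by those of $T^{-1}\zeta$. Hence
$$K(h)=EP_h(\theta)^2+E\sum_{l\ge1}\frac1{l!}\big\langle\nabla^lP_h(\theta),\Delta^{\otimes l}\nabla^lP_h(\theta)\big\rangle.\tag{5.9}$$
Restrict to the polynomials with $h_\kappa=0$ whenever $\varpi(\kappa)\le d$.

*The first term.* By (5.8), the form $EP_h(\theta)^2$ has trace at most $Cd^{-2b}$ on this subspace. On the orthogonal complement of its $\lceil d\rceil$ leading eigenvectors, it is at most $Cd^{-2b-1}|h|^2$. The total codimension is at most $d^*$.

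*The second term.* Equip polynomials with the Fock norm $\|P\|_{\mathcal F}^2=\sum_l|\nabla^lP(0)|^2/l!$, for which the monomials $v^\kappa/\sqrt{\kappa!}$ are orthonormal. Put $\tilde P(v)=P_h(A^{-1/2}v)$ and $u=A^{1/2}\theta$. Then $\|\tilde P\|_{\mathcal F}^2\le d^{-2b}|h|^2$ and $|u|\le C$. Since $C\delta\le1$, the second term of (5.9) is at most
$$C\delta\,E\sum_{l\ge0}\frac{|\nabla^l\tilde P(u)|^2}{l!}=C\delta\,E\|\tilde P(u+\cdot)\|_{\mathcal F}^2.$$
On polynomials of degree at most $L$, the directional derivative $\partial_u$ has norm at most $|u|\sqrt L$. The translation $e^{\partial_u}$ thus has norm at most $e^{C\sqrt L}\lesssim1$. So the second term is $\lesssim\delta d^{-2b}|h|^2$.

Finally, $|h|\lesssim\|h\|_*$ by (5.7). □

### Proof of Theorem 2

We condition on the event of Proposition 4 and, when it is used, on that of Proposition 5. The loss is at most $4$, so their complements contribute $O(1/n)$.

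Let $F$ be the density of $U$ with respect to $\mathcal N(0,\tilde\Sigma)$, and put $G=F\cdot E(Y|U)$. In whitened coordinates, $F=E\mathcal E_\vartheta$ and $G=E(Y\mathcal E_\vartheta)$. By (5.6), $\|F\|_*$ and $\|G\|_*$ are bounded. Since $|Y|\le1$,
$$\langle F,h\rangle_*^2\le K(h),\qquad\langle G,h\rangle_*^2=\{EYh(U)\}^2\le K(h).\tag{5.10}$$
For a subspace $\mathcal W$, let $\mathcal A(\mathcal W)$ be the sum of the squared $\|\cdot\|_*$-distances from $F$ and $G$ to $\mathcal W$.

*Dimension and approximation.* For $1\le x\le n$,
$$\#\{\kappa:\varpi(\kappa)\le x\}\le x^{1+\varepsilon}\prod_{j\ge2}(1-j^{-1-\varepsilon})^{-1}.$$
Thus $\dim\mathcal V_p\lesssim p$ and $d^*\lesssim d$. By (5.6),
$$\mathcal A(\mathcal V_\infty)\le2E\sum_{l>L}\frac{|\vartheta|^{2l}}{l!}\le2L^{-L}Ee^{L|\vartheta|^2}\le 1/n.$$

The space $\mathcal V_p$ is invariant under lower triangular substitutions, and it contains every divisor of each of its monomials. It is therefore spanned by the $H_\kappa(T^{-1}U)$ with $|\kappa|\le L$ and $\varpi(\kappa)\le p$. When $\tilde\Sigma=\Sigma$, (5.8) gives
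$$\mathcal A(\mathcal V_p)\le Cp^{-2b}+1/n.$$

*The error in the forms.* Given $(Y,\zeta)$, the two views in Step 2 are independent, and each factor in $\hat K$ has mean $E\{h(U)|Y,\zeta\}$. Thus $\hat K$ is unbiased for $K$. The form $\hat J$ is either exact or unbiased.

Let $\eta$ be the larger of their operator-norm errors relative to $\|\cdot\|_*$, and put $D=\dim\mathcal V$. In an orthonormal basis, each error is the symmetric part of a centred average of $N'$ matrices $\Psi\Psi'^\top$. Here $N'$ is the number of specimens used in Step 2. By (5.7), every unit linear functional of $\Psi$ or $\Psi'$ has $L_8$ norm $\lesssim1$.

For independent centred $D\times D$ matrices $S_i$, Theorem I of Tropp (2016) gives
$$E\Big\|\sum_iS_i\Big\|\le C\log(2D)\Big\{\max\Big(\Big\|\sum_iES_iS_i^\top\Big\|,\Big\|\sum_iES_i^\top S_i\Big\|\Big)^{1/2}+\big(E\max_i\|S_i\|^2\big)^{1/2}\Big\}.$$
In our case the variance parameter is $\lesssim D/N'$. The last term is at most $(N'E\|S_1\|^4)^{1/4}\lesssim DN'^{-3/4}$. Since $D\le(m+1)^L$, we have $\log(2D)\lesssim1$. Hence
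$$E\eta\lesssim(D/N')^{1/2}+DN'^{-3/4}.\tag{5.11}$$

*The selected space.* By Proposition 6, $K\le\epsilon_d\|\cdot\|_*^2$ on a subspace of $\mathcal V$ of codimension at most $d^*$, where $\epsilon_d\lesssim d^{-2b-1}+\delta d^{-2b}$.

Suppose that $\eta\le1/2$. By the Courant–Fischer principle, eigenvalue number $d^*+1$ of $\hat K$ relative to $\hat J$ is at most $2(\epsilon_d+\eta)$. Every $h\in\mathcal V$ that is $\hat J$-orthogonal to $\mathcal W$ therefore satisfies
$$K(h)\le4(\epsilon_d+\eta)\|h\|_*^2.$$
Write the orthogonal projection $G_{\mathcal V}$ of $G$ on $\mathcal V$ as an element of $\mathcal W$ plus such an $h$. By (5.10),
$$\tfrac12\|h\|_*^2\le\hat J(h,h)=\hat J(h,G_{\mathcal V})\le\{2\sqrt{\epsilon_d+\eta}+C\eta\}\|h\|_*.$$
The same argument applies to $F$. Since $P(\eta>1/2)\le2E\eta$, we obtain
$$E\min\{1,\mathcal A(\mathcal W)\}\le\mathcal A(\mathcal V)+C(\epsilon_d+E\eta).\tag{5.12}$$

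*Least squares.* Consider a class of functions bounded by one whose subgraphs have VC dimension $V\ge1$, with $|Y|\le1$. The excess risk of least squares is at most twice the approximation error plus $CV\log n/n$ (Györfi et al., 2002, Theorems 9.4, 11.4 and 11.5). Minimization to within $1/n$ adds at most $2/n$.

The subgraph of $[h_1/h_0]$, in the variables $(U,t)$, is a fixed Boolean combination of $\{h_0>0\}$, $\{h_1-th_0\ge0\}$ and three fixed sets. Its class thus has $V\le C\dim\mathcal W$. By Lemma 3 and Proposition 4(iii),
$$E\int(\hat\gamma-\gamma)^2dP_X\lesssim\frac{E\dim\mathcal W+1}{n}+p^{-2\beta}+E\min\{1,\mathcal A(\mathcal W)\}.\tag{5.13}$$

*Choice of the parameters.* Fix a small $\varepsilon'>0$, and take $b$ so that $2(\beta-b)\le\varepsilon'$. Since $p,d\le n$, replacing $b$ by $\beta$ in any bound below costs at most $n^{\varepsilon'}$.

(a) *Unlabelled data ignored.* Use the other half of the labelled sample in Step 1. Take $p=n^{1/(2\beta+1)}$, omit Step 2, and set $\mathcal W=\mathcal V_p$. Applying (5.13) with $\tilde\Sigma=\Sigma$, the risk is
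$$\lesssim p/n+p^{-2b}\le2n^{\varepsilon'}n^{-2\beta/(2\beta+1)}.$$
This settles $\mathcal R_2$ and $\mathcal R_\Gamma$ when $N\le n^{(4\beta+1)/(2\beta+1)}$. It also gives $\mathcal R_1\lesssim n^{2\varepsilon'}\psi_1$ when $\nu\le n^{\varepsilon'}$.

(b) *Two scans or known $\Gamma$, with larger $N$.* Discard data so that $N\le n^3$, which changes $\psi_2$ by at most a constant factor. Divide the unlabelled sample equally between Steps 1 and 2. Take
$$p=N^{1/(4\beta+1)},\qquad d=n^{1/(2\beta+2)}.$$
Here $\delta=0$ and $D\lesssim p\le\sqrt N$, so (5.11) gives $E\eta\lesssim\sqrt{p/N}=p^{-2\beta}$. By (5.12) and (5.13), the risk is
$$\lesssim d/n+d^{-2b-1}+p^{-2b}\le Cn^{\varepsilon'}\psi_2.$$

(c) *One scan, with $\nu>n^{\varepsilon'}$.* Discard data so that $\nu\le n$, which changes $\psi_1$ by at most a constant factor. Divide the unlabelled sample equally among Step 1, Proposition 5 and Step 2. Take
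$$p=n,\qquad\ell=\lfloor(\nu-1)/C_1\rfloor,\qquad d=\max\{n^{1/(2\beta+2)},(n/\nu)^{1/(2\beta+1)}\}.$$
Propositions 4 and 5 apply, and (2.2) holds with $\delta\le C/\nu$. We have $D\le\exp(C\log^2n)$ and $N\ge\exp(n^{\varepsilon'})$, so $E\eta\lesssim1/n$. The risk is
$$\lesssim d/n+d^{-2b-1}+d^{-2b}/\nu\le3n^{\varepsilon'}d/n\le Cn^{\varepsilon'}\psi_1.$$

Since $\varepsilon'$ is arbitrary, the theorem follows. □

## References

Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. *Statistica Sinica*, **31**. arXiv:1912.07879.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Gadat, S., Gerchinovitz, S., and Marteau, C. (2020). Optimal functional supervised classification with separation condition. *Bernoulli*, **26**. arXiv:1801.03345.

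Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. (2019). When can unlabeled data improve the learning rate? *Proceedings of COLT*. arXiv:1905.11866.

Gujral, P., Amrhein, M., Ergon, R., Wise, B., and Bonvin, D. (2011). On multivariate calibration with unlabeled data. *Journal of Chemometrics*, **25**.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

HaoChen, J., Wei, C., Gaidon, A., and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *Proceedings of NeurIPS*.

Hernández, N., Biscay, R. J., Villa-Vialaneix, N., and Talavera, I. (2015). A non parametric approach for calibration with functional data. *Statistica Sinica*. doi:10.5705/ss.2013.242.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kakade, S. and Foster, D. (2007). Multi-view regression via canonical correlation analysis. *Proceedings of COLT*.

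Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, **23**, 110–133.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association*, **120**.

Lindsay, B. (1989). Moment matrices: applications in mixtures. *Annals of Statistics*, **17**, 722–740.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, **6**, 271–292.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375–389.

Schölkopf, B., Janzing, D., Peters, J., Sgouritsa, E., Zhang, K., and Mooij, J. (2012). On causal and anticausal learning. *Proceedings of ICML*.

Tan, R., Jian, M., and Zang, Y. (2026). Semi-supervised classification for noisy functional data with application to astronomical spectra. arXiv:2603.29215.

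Ţifrea, A., Yüce, G., Sanyal, A., and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. *Proceedings of NeurIPS*. arXiv:2311.18557.

Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. arXiv:1506.04711.

Wohlers, M., McGlone, A., Frank, E., and Holmes, G. (2026). Barlow Twins for semi-supervised learning in NIR spectroscopy. *Chemometrics and Intelligent Laboratory Systems*, **272**, 105664.

Zhai, R., Liu, B., Risteski, A., Kolter, Z., and Ravikumar, P. (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *Proceedings of ICLR*. arXiv:2306.00788.
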